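# The Price of Cycles in Adaptive Frontier Exploration on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive frontier exploration, a policy tests the nodes of an $n$-node graph one at a time, always next to a node already tested. It collects discounted rewards that depend on labels from a set $\Omega$, drawn from a Markov random field on the graph. A Gittins index policy is optimal on forests and is used as a heuristic on tree-like graphs. We ask which sense of "tree-like" supports a guarantee.

For a tree with $k$ extra edges, a randomized Gittins policy is within a factor $4k(|\Omega|+1)$ of optimal, while a factor $k^{1-\varepsilon}$ is NP-hard even for binary labels. Low treewidth does not help: a factor $n^{1-\varepsilon}$ is NP-hard at treewidth two, although a factor $n$ is trivial. Even with binary labels and pairwise disjoint cycles, a constant-factor approximation would solve $m$-clause 3-SAT in time $2^{\tilde O(\sqrt m)}$. On those graphs, however, a Gittins policy making two tests per round matches the best policy making one.

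## 1 Introduction

Choo, Pan, Wang, Tambe, van Heerden and Johnson [CPW+25] introduced the following model of network-based disease testing. We state it for connected graphs and nonnegative rewards.

**Definition 1 (Adaptive Frontier Exploration on Graphs, AFEG).** An instance consists of a connected graph $\mathcal G$ with root $\rho$, a distribution $\mathcal P$ of node labels in $\Omega$ that is Markov with respect to $\mathcal G$, rewards $r(v,b)\ge0$, and a discount factor $\beta\in(0,1)$. The root is tested at time $0$. At each later time $t$, the policy tests an untested neighbor $v$ of a tested node, sees its label $X_v$, and earns $\beta^t r(v,X_v)$. The largest expected total reward is $\mathrm{OPT}$.

### 1.1 Motivating question: what does being tree-like buy?

On forests, AFEG is a branching bandit and is solved by Gittins indices [KO03, CPW+25]. On other graphs, [CPW+25] run the same policy on a spanning tree. They observe that its performance declines slowly as edges are added, and that their contact networks have low treewidth.

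A graph can be close to a tree by having few extra edges, low treewidth, or cycles that never touch. Exact inference is easy in all three cases. In which of them can an efficient policy be guaranteed a good fraction of $\mathrm{OPT}$? To our knowledge, neither an approximation guarantee nor hardness of approximation has been published for AFEG beyond forests.

### 1.2 Our contributions

**Contribution 1: The price of $k$ extra edges is essentially $k$.** One Gittins computation gives ratio $4k(|\Omega|+1)$ (Theorem 2). For binary labels this is $12k$, and ratio $k^{1-\varepsilon}$ is NP-hard (Theorem 6).

**Contribution 2: Treewidth two is essentially as hard as the general case.** Walking straight to the best single node gives ratio $n$ on every graph. Ratio $n^{1-\varepsilon}$ is NP-hard at treewidth two, with at most $n^\varepsilon$ labels (Theorem 6).

**Contribution 3: Disjoint cycles and binary labels already obstruct every constant ratio.** Theorem 7 shows this for cactus graphs of maximum degree three, unless 3-SAT can be solved in time $2^{\tilde O(\sqrt m)}$. One additional test per round removes the obstruction (Proposition 3).

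## 2 Preliminaries and related work

**Notation.** Let $\mathrm{dist}(v)$ be the distance from $\rho$ to $v$, and let $k=|E|-n+1$. A *cactus* is a connected graph in which each edge lies on at most one cycle. "Markov" refers to the global Markov property, and $\tilde O$ hides polylogarithmic factors. Policies may stop early, which does not change $\mathrm{OPT}$.

An *$\alpha$-approximation* is a polynomial-time algorithm that outputs a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$. Our lower bounds also cover polynomial-time randomized *policies* of value at least $\mathrm{OPT}/\alpha$, with the complexity consequences then holding for randomized time. Ratio $n$ is always available: $\mathrm{OPT}\le\sum_v\beta^{\mathrm{dist}(v)}\mathbb E\,r(v,X_v)$, and walking a shortest path earns any one term.

**Gittins indices.** We use the following result of [CPW+25], which builds on [KO03]. On a forest with a prescribed root in each tree, the GITTINS policy is optimal. It is computed in $O(n^2|\Omega|^2)$ time with $O(n|\Omega|^2)$ calls to an oracle for conditional probabilities.

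**Search with cycles.** Expanding search [AL13] minimizes weighted discovery times under a frontier constraint, without labels. It has a constant-factor approximation on all graphs, and no approximation scheme unless P = NP [GHKS23]. Pandora's box is tractable under tree precedence constraints and APX-hard under acyclic ones [BFLL20]. The closest positive result is that of Tan, Chin and Ling [TCL26]: an optimal index policy for reaching the sink of a directed series-parallel graph with independent trials. Our results show that this tractability does not extend to AFEG.

**Active search.** Without the frontier constraint, and for arbitrary priors given by an oracle, Jiang et al. [JMC+17] rule out constant ratios. Theorem 6 borrows their idea of hiding a reward's location behind a parity. Our priors are explicit and have low treewidth.

**Other borrowed ideas.** Amplifying a gap by substituting an instance into itself is classical [KMR97]. The prices in Theorem 7 are in the spirit of Weber's proof of the index theorem [Web92]. That reduction also uses the standard near-Gaussian embedding of $\ell_2$ into $\ell_1$, with limited independence from linear codes [ABI86]. The threshold $2^{\tilde O(\sqrt m)}$ also underlies birthday repetition [AIM14]. Proposition 3 uses a layering partition [CD00].

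## 3 Gittins index-based policies for graphs with cycles

### 3.1 Graphs with few extra edges

Fix a breadth-first search tree $T$ from $\rho$. Let $J$ consist of $\rho$, the endpoints of the $k\ge1$ non-tree edges, and their lowest common ancestors. Then $|J|\le4k$. Every component of $\mathcal G-J$ is a tree with one neighbor above it in $T$ and at most one below it. For $w\in J$, define:

- $C_w$ is the component with lower neighbor $w$, and $u_w$ is its upper neighbor. If there is no such component, $C_w=\emptyset$.
- $F_w$ is the forest formed by the components whose only neighbor is $w$, together with the nodes of $C_w$ off the $\rho$–$w$ path of $T$.

The policy draws one of the following candidates uniformly at random.

- $A_w$, for $w\in J$: test the path of $T$ to $w$. Then run GITTINS on $F_w$, conditioned on the labels seen.
- $B_{w,b}$, for $C_w\ne\emptyset$ and $b\in\Omega$: test the path of $T$ to $u_w$. Then run GITTINS on $C_w$, conditioned on the observed $X_{u_w}$ and on the guess $X_w=b$. Stop if that guess has conditional probability zero.

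**Theorem 2.** *This policy has value at least $\mathrm{OPT}/(4k(|\Omega|+1))$. It uses $O(n^2|\Omega|^2)$ time and $O(n|\Omega|^2)$ oracle calls.*

The intuition is that, before $w$ is tested, the rest of the graph can help with $C_w$ only by predicting $X_w$. Once $w$ is tested, enough time has passed to walk the whole tree path to $w$. The proof is in Appendix A.1.

### 3.2 Two tests per round on a cactus

In the batched version of AFEG (see [KSJ+26]), several frontier nodes are tested in each time step.

**Proposition 3.** *On a cactus, a Gittins policy making at most two tests per step earns at least the one-test optimum $\mathrm{OPT}$. It is computed in $O(n^2|\Omega|^4)$ time.*

*Proof.* On each cycle, merge every pair of nodes at equal distance from $\rho$. A node is a non-closest node of at most one cycle, so the classes have size at most two. Each cycle becomes a path, and the quotient is a tree. Label each class by its members' labels and add their rewards. Separation in the quotient implies separation in $\mathcal G$, so this is an AFEG instance on a tree.

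Any one-test policy can be imitated on the quotient by testing the class of each requested node and skipping repeats. No reward is delayed, so GITTINS on the quotient earns at least $\mathrm{OPT}$. Every member of a class has a neighbor in the parent class, so each step is a legal batch. ∎

## 4 Hardness of approximation on tree-like graphs

### 4.1 Amplifying a gap

We build the reductions in continuous time.

**Definition 4.** A *network* is a connected rooted graph with edge lengths $\ell\ge0$, vertex weights $w\ge0$, and random labels. The label law is a product of an equality constraint on each edge of positive length and of factors on cliques of zero-length edges. With root label $1$, this product is a probability distribution, and it is the one used. With root label $0$, it is the point mass on the all-zero labeling.

A policy repeatedly traverses an edge from a visited vertex to an unvisited one. This takes the edge's length and reveals the new label. A vertex $v$ with label $1$ reached at time $t$ pays $w_ve^{-t}$. The optimal expected payoff of a network $A$ is $\mathrm{val}(A)$.

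**Lemma 5.** *Let $A$ have rational data, $s$ vertices, lengths at most $L$, and total weight $1$ carried by $f\ge2$ vertices. For rational $p\in(0,1)$ and an integer $t\ge1$, there is an AFEG instance with $f^t\le n\le f^t\,\mathrm{poly}(s,t,L)$ and*
$$e^{-8}(1-p)^t\ \le\ \frac{\mathrm{OPT}}{(p\,\mathrm{val}(A))^t}\ \le\ 1 .$$
*Its graph consists of subdivided copies of $A$ and single nodes, joined by bridges. Its reward is $1$ for label $1$ at designated target nodes, and $0$ otherwise. It can be built in time polynomial in $n$ and the input length.*

The idea is to replace each reward by a small chance of opening a fresh copy of the network. The proof is in Appendix A.2.

### 4.2 Treewidth two

**Theorem 6.** *For every $\varepsilon>0$, it is NP-hard to approximate AFEG within $n^{1-\varepsilon}$ on each of the following classes:*

1. *treewidth two and $|\Omega|\le n^\varepsilon$;*
2. *binary labels and treewidth at most $\varepsilon\log_2 n$.*

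Exact inference takes polynomial time on both classes, so an oracle for $\mathcal P$ does not help. The second class has $k=O(n\log n)$, so the exponent of $k$ in Theorem 2 is optimal.

The base network has two distant exits, exactly one of which pays. A small set cover identifies that exit quickly. Without one, the policy must essentially guess. Each level of Lemma 5 then doubles the size and nearly doubles the gap. The proof is in Appendix A.3.

### 4.3 Disjoint cycles and binary labels

In a cactus of maximum degree three, no two cycles share a node.

**Theorem 7.** *Consider AFEG with binary labels on cactus graphs of maximum degree three.*

1. *A constant or polylogarithmic approximation would decide $m$-clause 3-SAT in time $2^{\tilde O(\sqrt m)}$.*
2. *For $0<c<1/2$, an $\exp((\log n)^c)$-approximation would decide it in time $2^{\tilde O(m^{1/(2-2c)})}$.*

A refutation of the Exponential Time Hypothesis was announced recently [Ope26], and we do not assume that hypothesis. To exclude constant ratios, it suffices that 3-SAT has no $2^{O(m^{0.51})}$-time algorithm.

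The reduction is from Max-Cut. A cycle with a reward opposite its entrance forces a choice, because the reward pays for one route and nothing pays for the second. The policy first chooses a route on one cycle per vertex, which fixes a cut. It then learns a random scenario that gives each edge a sign, and finally chooses whether to flip all signs.

The different cycles interact only by competing for time. We arrange that competition so that the payoff is a constant plus a multiple of the signed sum over cut edges. The expected absolute value of that sum is proportional to the square root of the cut size. This gives a gap of order $1/\sqrt m$ up to logarithms, which Lemma 5 amplifies in $\tilde O(\sqrt m)$ levels. The proof is in Appendix A.4.

## 5 Conclusion and discussion

For binary labels, the best efficient ratio for AFEG grows essentially linearly in the number of extra edges. Under the stated assumptions, neither treewidth two nor disjointness of cycles yields a constant ratio. These lower bounds apply to every efficient policy, including GITTINS with any efficient rule for choosing a spanning tree.

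**Limitations.** Theorem 7 needs a stronger assumption than P ≠ NP, and we have no matching algorithm for cactus graphs. The hard instances use long paths, hard label constraints, and discount factors near $1$. Theorem 7 also uses factors on triangles. Positive labels are rewarded only at target nodes, so hardness remains open when every positive test is rewarded. The results concern the worst case and do not conflict with the experiments of [CPW+25].

## A Deferred proof details

### A.1 Proof of Theorem 2

Let $\pi$ be a deterministic optimal policy. Let $R_w^-$ be its expected discounted reward from nodes of $C_w$ tested while $w$ is untested. Let $R_w^+$ be its remaining expected reward from $\{w\}\cup C_w\cup F_w$, all of which is earned no earlier than the test of $w$. These sets cover the graph, so $\mathrm{OPT}\le\sum_{w\in J}(R_w^-+R_w^+)$.

**Bounding $R_w^-$.** Condition on all labels outside $C_w$, with $X_{u_w}=a$ and $X_w=b$. The law on $C_w$ depends only on $(a,b)$ and is Markov on that tree. Let $V(a,b)$ be the optimal value of this tree instance, rooted at its top node.

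While $w$ is untested, the tests of $\pi$ in $C_w$ form a frontier policy for this instance. The $i$-th of them occurs at time at least $\mathrm{dist}(u_w)+i$. They therefore earn at most $\beta^{\mathrm{dist}(u_w)+1}V(a,b)$. This is exactly what $B_{w,b}$ earns in $C_w$ given $(a,b)$. Rewards are nonnegative, so $R_w^-\le\sum_b\mathrm{value}(B_{w,b})$.

**Bounding $R_w^+$.** Each tree of $F_w$ is joined to the rest of $\mathcal G$ by a single edge, which ends on the $\rho$–$w$ path of $T$. Condition on all labels outside $F_w$. The law on $F_w$ is then the one used by $A_w$, and the tests of $\pi$ in $F_w$ form a frontier policy for that forest.

Suppose the $i$-th such test comes after $w$. Then $\pi$ has already tested a simple $\rho$–$w$ path, which must avoid $F_w$. So the test occurs at time at least $\mathrm{dist}(w)+i$. By the optimality of GITTINS, $A_w$ earns at least as much in $F_w$ as these tests do. It also tests each node of its path at the earliest possible time. Hence $R_w^+\le\mathrm{value}(A_w)$.

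There are at most $4k(|\Omega|+1)$ candidates, and their values sum to at least $\mathrm{OPT}$. Only the drawn candidate needs a Gittins computation. ∎

### A.2 Proof of Lemma 5

**Product.** For a network $H$, form $A\circ H$ as follows. Join each weighted vertex $v$ of $A$ by a zero-length edge to the root of its own copy $H_v$ of $H$. That root has label $1$ with probability $pw_v$ if $X_v=1$, and has label $0$ otherwise. Then erase the weights of $A$. We claim that
$$(1-p)\,p\,\mathrm{val}(A)\,\mathrm{val}(H)\le\mathrm{val}(A\circ H)\le p\,\mathrm{val}(A)\,\mathrm{val}(H).\tag{1}$$

For the upper bound, let $t_v$ be the time at which a given policy reaches $v$. It does not depend on the labels in $H_v$. Given all other labels, the expected payoff from $H_v$ is at most $e^{-t_v}pw_v\mathbf 1[X_v=1]\,\mathrm{val}(H)$. Moreover,
$$\mathbb E\sum_ve^{-t_v}w_v\mathbf 1[X_v=1]\le\mathrm{val}(A),$$
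because a policy on $A$ can sample the labels of the copies itself and skip the moves inside them.

For the lower bound, play optimally on $A$ and inspect the root of $H_v$ on reaching $v$. At the first such root with label $1$, switch to optimal play in that copy. Given the labels of $A$, a visited $v$ with $X_v=1$ is the first success with probability at least $pw_v(1-p)$. This proves (1).

Let $A^0$ be a single vertex of weight $1$, and let $A^{i+1}=A\circ A^i$. By (1), $\mathrm{val}(A^t)\le(p\,\mathrm{val}(A))^t$. A policy that traverses at most $2st$ edges earns a $(1-p)^t$ fraction of this bound.

**Discretization.** Put $\beta=1-1/(st)$ and $h=-\ln\beta\le2/(st)$. Replace each edge of length $\ell>0$ by a path of $q$ edges with equal labels, where $\ell\le qh\le\ell+2h$. Keep zero-length edges as single edges. The law still factorizes over cliques, so it is Markov. The policy above loses a factor of at most $e^{2h\cdot2st}\le e^8$.

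Conversely, a network policy can imitate any AFEG policy. A subdivision node is tested only after an endpoint of its edge, so it reveals nothing new. When an original vertex is tested, some incident edge has been tested along its whole length, and the network policy traverses that edge. These edges are distinct, so a vertex tested at step $i$ is reached by time $ih$. Hence $\mathrm{OPT}\le\mathrm{val}(A^t)$.

There are $f^t$ targets and at most $f^t$ copies of $A$, which gives the size bounds. ∎

**From policies to decisions.** Both reductions below separate $\mathrm{OPT}\ge4\alpha\tau$ from $\mathrm{OPT}\le\tau$ for a known $\tau$. Their labels are easy to sample, and a run earns at most $n$. So $O(n^2/\tau^2)$ simulations of an $\alpha$-approximate policy distinguish the two cases with bounded error.

### A.3 Proof of Theorem 6

We use the following consequence of [Tre01]. For every integer $R$ there is a $\Delta$ such that, for set systems on a universe $U$ with sets of size at most $\Delta$, it is NP-hard to distinguish:

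- YES: some $K$ sets cover $U$;
- NO: no $(R+1)K$ sets cover $U$.

We may assume that every element lies in a set and that $K\ge|U|/\Delta$. In the NO case, any $RK$ sets miss more than $K$ elements, hence at least a fraction $\mu=1/\Delta$ of $U$.

Fix a small rational $\theta>0$. Choose integers $R$ and $L$ with $e^{-\theta R},e^{-L}\le\theta$. Then choose $q$ with $(1-\mu)^q\le\theta$.

**The network.** A vertex $z$ has a uniformly random label $(y_i,b_i)_{i\le q}\in(U\times\{0,1\})^q$. A *wire* is an edge of length $L$ whose far end is joined to $z$ by a zero-length edge. Both ends of a wire carry the same bit.

- One wire has near end $\rho$ and carries the root label. If that label is $0$, then $z$ and all wires have label $0$.
- For each set $S$, a *hub* is joined to $\rho$ by an edge of length $\theta/K$. For each $i\le q$ and $b\in\{0,1\}$, a wire carries $\mathbf 1[y_i\in S,\ b_i=b]$. Its near end is joined to the hub by a zero-length edge.
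- For each $b\in\{0,1\}$, a wire carries $\mathbf 1[b_1\oplus\dots\oplus b_q=b]$. Its near end is an *exit* of weight $1/2$. A zero-length edge joins the exit to a new vertex, which is joined to $\rho$ by an edge of length $L$.

The zero-length edges at near ends impose no constraint on labels. The graph is series-parallel with terminals $\rho$ and $z$.

**YES case.** Visiting the hubs of a cover reveals every $b_i$ by time $\theta$. So $\mathrm{val}\ge\frac12e^{-L-\theta}$.

**NO case.** Consider any adaptive sequence of at most $RK$ hub visits, and reveal all $2q$ bits at each visit. Let $\nu\ge\mu$ be the fraction of $U$ not yet covered, and let $a$ be the number of uncovered $y_i$. Given the history, these $y_i$ are independent and uniform on the uncovered set.

If the next hub changes $(\nu,a)$ to $(\nu',a')$, then $a'\sim\mathrm{Bin}(a,\nu'/\nu)$, and so
$$\mathbb E\,(1-\mu/\nu')^{a'}=(1-\mu/\nu)^a .$$
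This nonnegative martingale starts at $(1-\mu)^q\le\theta$ and equals $1$ when $a=0$. Hence all $y_i$ are covered with probability at most $\theta$. Otherwise the parity is uniform given the history.

A run pays at most $\frac\theta2e^{-L}$ if it traverses two edges of length $L$ before the paying exit, or visits more than $RK$ hubs before the first such edge. Any other run that pays has guessed the parity after at most $RK$ hubs. Therefore $\mathrm{val}\le\frac12e^{-L}(\frac12+2\theta)$.

**Amplification.** Apply Lemma 5 with $f=2$ and $p=\theta$. For small $\theta$, the gap is at least
$$e^{-8}\left(\frac{(1-\theta)e^{-\theta}}{1/2+2\theta}\right)^t\ge e^{-8}\,2^{(1-\varepsilon/3)t}.$$
Let $N$ be the input size and $t=\lceil C\log_2N\rceil$ for a large constant $C$. Then $2^t\le n\le2^{(1+\varepsilon/3)t}$, so the gap exceeds $4n^{1-\varepsilon}$. Both $n$ and $1/\tau$ are polynomial in $N$. The number of labels is $N^{O(q)}\le n^\varepsilon$. This proves part 1.

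For part 2, replace $z$ by a zero-length clique of $O(q\log N)$ bits encoding its label, each adjacent to all former neighbors of $z$. The value is unchanged. The treewidth is $O(q\log N)\le\varepsilon\log_2n$ for large $C$. ∎

### A.4 Proof of Theorem 7

#### Step 1: From Max-Cut to an average of absolute values

Dinur's quasilinear PCP [Din07] and the linear-size reductions of [PY91] give the following, for an absolute constant $\varepsilon_0>0$. A formula with $m$ clauses can be mapped in polynomial time to a loopless multigraph $\Gamma$ with $N=\tilde O(m)$ edges and a number $K\ge N/2$. The maximum cut is at least $K$ if the formula is satisfiable, and at most $(1-\varepsilon_0)K$ otherwise. We discard isolated vertices and assume that $N$ is large.

**Lemma 8.** *For every $\varepsilon_1>0$ there is a $\kappa\ge2$ such that every sum $Z$ of $s\ge\kappa$ uniform signs that are $\kappa$-wise independent satisfies $\mathbb E|Z|=(1\pm\varepsilon_1)\sqrt{2s/\pi}$.*

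*Proof.* Otherwise there are counterexamples with $\kappa\to\infty$. Each fixed moment of $Z/\sqrt s$ eventually equals that for independent signs, so it tends to the Gaussian moment. Thus $Z/\sqrt s$ converges in law to a standard Gaussian. Its second moment is $1$, so its first absolute moment converges too. This is a contradiction. ∎

Greedily assign each edge $g$ of $\Gamma$ a vector in $\mathbb F_2^{D-1}$ so that any $\kappa$ of them are linearly independent. This is possible in polynomial time with $D=O(\kappa\log N)$. Let $S_g\subseteq\{1,\dots,D\}$ be the support of that vector together with $D$. Give the two endpoints $i$ of $g$ opposite signs $s_{ig}=\pm1$.

For a cut $x\in\{\pm1\}^{V(\Gamma)}$ and $j=(\omega,b)\in\{0,1\}^{D-1}\times\{0,1\}$, put
$$z_g(j)=\sum_{l\in S_g}j_l,\qquad Q_x(j)=\sum_g\sum_{i\in g}s_{ig}x_i(-1)^{z_g(j)},\qquad M=\max_x\mathbb E_\omega|Q_x(\omega,0)| .$$
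Then $Q_x(\omega,1)=-Q_x(\omega,0)$. For uniform $\omega$, the variable $Q_x(\omega,0)/2$ is a sum of $\kappa$-wise independent signs, one per cut edge. In particular, $\mathbb EQ_x^2\le4N$.

Cuts with fewer than $\kappa$ edges have $|Q_x|\le2\kappa$. So Lemma 8, with $\varepsilon_1$ small, separates the values of $M$ in the two cases by $\Omega(\sqrt N)$, at a threshold determined by $K$.

We will construct a binary cactus network $A$ with
$$B+\gamma M-2/N\ \le\ \mathrm{val}(A)\ \le\ B+\gamma M,\tag{2}$$
where $B\in[3,4]$ is an absolute constant and $\gamma=\Theta(1/(D^4N))$.

#### Step 2: The network

A *job* of rate $\nu$ and length $\ell$ is an edge of length $\ell$ leading to a new vertex of weight $\nu(e^\ell-1)$. If started at time $t$, it pays $\int_t^{t+\ell}\nu e^{-t'}dt'$.

A *fork* of rate $\nu$ and side $\ell$ is a 4-cycle with all edges of length $\ell$, attached at one vertex. The opposite vertex is its *prize*, of weight $\nu(e^{2\ell}-1)$. The other two vertices are its *ports*. All our forks will satisfy:

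$(\ast)$ The total weight attached behind either port is at most $e^\ell-1$.

Put $d=D+1$ and $u=1/(500d^2N)$. Set $j_0=j_d=0$, and for $0\le l\le d$ define
$$\nu_l=1+l/d,\qquad p_l(j)=l^2+ld+j_l/4 .$$
For $1\le l\le d$, let $\sigma_l=p_l-p_{l-1}$, and let $\sigma_{d+1}=4d$. Define $\lambda_l(j)=\ln(\sigma_{l+1}/\sigma_l)$. We have $d\le\sigma_l\le3d$ for $l\le d$, and $\sigma_{l+1}-\sigma_l\ge3/2$. Hence
$$\lambda_l\ge\frac1{2d}\ \ (l<d),\qquad\lambda_d\ge\frac14,\qquad\sum_l\lambda_l\le\ln4.\tag{3}$$

Let $P_g=\sum_{l\in S_g}(l^2+ld)$. Let $\xi_a=(-1)^a/4$ for $0\le a<D$, and $\xi_D=(-1)^D/8$. Then
$$\sum_{a=z}^D\xi_a=(-1)^z/8\qquad(0\le z\le D).\tag{4}$$

The network has four parts.

**Vertex forks.** For each vertex $i$ of $\Gamma$, attach to the root a fork of rate $4$ and side $56ud^2\deg(i)$. Its ports are named $x_i=\pm1$.

**Small forks.** At port $x_i$, for each edge $g\ni i$ and each $a\in\{0,\dots,D\}$, attach a fork of rate $3$ and side $4ud$. Its left port carries, for each $l\in S_g$, a job of rate $\nu_l$ and length $u$. Its right port carries one job of rate $\nu_d=2$ and length
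$$\frac u{2d^2}\Big(P_g+\frac{a+1/2+s_{ig}x_i\xi_a}4\Big).$$
Each port carries total length at most $ud$, and so weight at most $4ud$. A small fork with its jobs weighs at most $48ud+8ud=56ud$. Thus $(\ast)$ holds for small forks and for vertex forks.

Given $j$, call the right port *preferred* if $a\ge z_g(j)$, and the left port preferred otherwise. Fix one port of each vertex fork, and consider the $2Nd$ small forks there. Let $\Lambda_l(j)$ be the total length of the rate-$\nu_l$ jobs at their preferred ports, computed with every $\xi_a$ replaced by $0$. It does not depend on $x$. We have $\Lambda_l\le2Ndu=1/(250d)$ for $l<d$, and $\Lambda_d\le1/250$. So $\Lambda_l<\lambda_l$ by (3).

**Scenarios.** Attach to the root a job of rate $3$ and length $1$, called the *gate*. At its end attach a complete binary tree of depth $D-1$, in which each internal vertex and its two children form a zero-length triangle. If the parent has label $1$, a uniformly random child has label $1$ and the other has label $0$. If the parent has label $0$, so do both children. Thus exactly one leaf $\omega$ has label $1$, and it is uniform.

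At each leaf $\omega$, attach a *scenario fork* of rate $3$ and side $2$. Its port $b\in\{0,1\}$ carries, for each $1\le l\le d$, a job of rate $\nu_l$ and length $\lambda_l(\omega,b)-\Lambda_l(\omega,b)$. By (3), these jobs weigh at most $2(e^{\ln4}-1)=6<e^2-1$, so $(\ast)$ holds.

**Background.** Attach to the root a job of rate $1$ and length $\ln N$.

Outside the triangles, labels are copied along every edge. The network is a cactus of polynomial size.

#### Step 3: Prices

Let $T_1=224ud^2N=0.448$ be the time needed to reach all vertex prizes. Let $T_2=1+4+16ud^2N=5.032$ be the time for the gate, one scenario prize and $2Nd$ small prizes.

The *nominal schedule* $\phi_j^*(t)$ is the following nonincreasing step function. It equals $4$ for time $T_1$, then $3$ for time $T_2$, then $\nu_l$ for time $\lambda_l(j)$ for $l=d,\dots,1$, and then $1$ forever. Let $\Theta_j(\nu)$ be the time it spends above $\nu$. Define the *price* of rate $\nu$ by
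$$\Pi_j(\nu)=\int_0^\nu e^{-\Theta_j(\nu')}d\nu'.$$

The price is $0$ for $\nu\le1$. Its slope on $(\nu_{l-1},\nu_l)$ is $e^{-T_1-T_2}\sigma_l/(4d)$, so
$$\Pi_j(\nu_l)=\eta\,p_l(j),\qquad\eta=e^{-T_1-T_2}/(4d^2).$$
In particular, $\Pi_j(2)=2d^2\eta$. The slopes on $(2,3)$ and $(3,4)$ are $e^{-T_1-T_2}$ and $e^{-T_1}$. Hence the nominal value
$$\int_0^\infty\phi_j^*(t)e^{-t}dt=\int_0^4\big(1-e^{-\Theta_j(\nu)}\big)d\nu=4-\Pi_j(4)=:B$$
does not depend on $j$, and it lies in $[3,4]$.

The *cost* of a job is its length times the price of its rate. The jobs at the left and right ports of a small fork cost, respectively,
$$\eta u\Big(P_g+\frac{z_g(j)}4\Big)\qquad\text{and}\qquad\eta u\Big(P_g+\frac{a+1/2+s_{ig}x_i\xi_a}4\Big).$$
Since $|\xi_a|\le1/4$, the preferred port is the costlier one. Put $\gamma=\eta u/32$. By (4), the preferred ports under a cut $x$ have total cost
$$\sum_l\Lambda_l(j)\,\Pi_j(\nu_l)+\gamma\,Q_x(j).\tag{5}$$

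#### Step 4: The lower bound in (2)

Take $x$ attaining $M$, and play as follows.

1. Reach each vertex prize through port $x_i$.
2. Pass the gate and find $\omega$.
3. Reach its scenario prize through a port $b$ with $Q_x(j)\ge0$, where $j=(\omega,b)$.
4. Reach the available small prizes through their preferred ports.
5. Do the available jobs in decreasing order of rate.

This follows $\phi_j^*$ with two differences. First, by (5), rate $2$ lasts longer by
$$\zeta=\gamma Q_x(j)/\Pi_j(2)=uQ_x(j)/(64d^2).$$
This adds $\Pi_j(2)(1-e^{-\zeta})\ge\gamma Q_x(j)-\zeta^2$ to the value. Second, rate $1$ ends after time $\ln N$, which loses at most $1/N$. Since $\mathbb E\zeta^2\le4Nu^2\le1/N$, the lower bound follows.

#### Step 5: The upper bound in (2)

Fix a deterministic policy. In a run, a port is *chosen* if the fork's prize is reached through it. Until the gate is traversed, every label seen is $1$, so the moves do not depend on $\omega$. Let $x_i$ be the chosen port of vertex fork $i$ if its prize is reached before the gate, and $+1$ otherwise. Then $x$ does not depend on $\omega$.

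Now fix $\omega$. Let $b$ be the chosen port of its scenario fork, or $0$ if there is none, and put $j=(\omega,b)$. Let $x_i'$ be the chosen port of vertex fork $i$, or $x_i$ if there is none.

Assign a rate $\phi(t)$ to each moment of the run. The following rules apply to jobs and forks that have label $1$ and are not behind an unchosen port:

- a job gets its own rate;
- the two edges of the route by which a prize is reached get the fork's rate;
- the edge by which an unchosen port is entered gets rate $1$.

All other moments get rate $0$. The payoff is at most $\int\phi(t)e^{-t}dt$. Indeed, the first rule is exact, and the second can only move payment earlier. By $(\ast)$, the third pays for everything behind the port.

Rates up to $1$ have price $0$, and at most one port of each fork is chosen. Prices are nonnegative and preferred ports are costlier, so (5) gives
$$\int\Pi_j(\phi(t))\,dt\le\int\Pi_j(\phi_j^*(t))\,dt+\gamma\,Q_{x'}(j).\tag{6}$$

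Let $G_t(\nu)=\nu e^{-t}-\Pi_j(\nu)$. Its derivative $e^{-t}-e^{-\Theta_j(\nu)}$ is nonnegative below $\phi_j^*(t)$ and nonpositive above it. So the *slack* $G_t(\phi_j^*(t))-G_t(\phi(t))$ is nonnegative. By (6),
$$\text{payoff}\le B+\gamma\,Q_{x'}(j)-\int\text{slack}\;dt.\tag{7}$$

Suppose $x_i'\ne x_i$. Then the last edge to prize $i$ is traversed after the gate, at times $t\ge1$, with rate $4$. During that traversal the slack is at least
$$G_t(3)-G_t(4)=e^{-T_1}-e^{-t}>1/5 .$$
This edge therefore contributes at least $11ud^2\deg(i)$ to the integral in (7). Flipping coordinate $i$ changes $\gamma Q$ by at most $2\gamma\deg(i)$, which is smaller. Hence
$$\text{payoff}\le B+\gamma\,Q_x(j)\le B+\gamma\,|Q_x(\omega,0)| .$$
Averaging over $\omega$ proves (2).

#### Step 6: Amplification

Split cut vertices into trees of zero-length, label-copying edges, keeping the two edges of each cycle together. Do this so that all degrees are at most three, and so that the root and the weighted vertices have degree at most two. The value is unchanged, and the graph produced by Lemma 5 is then a cactus of maximum degree three.

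Round lengths and weights to rationals of polynomial length, changing the value by at most $1/N$. Divide the weights by their sum, which is polynomial in $N$. By Step 1 and (2), the value is at least $N^{-O(1)}$, and the two cases are separated by a factor $1+\delta$ with
$$\delta=\Omega\big(1/(\sqrt N\log^4N)\big).$$

Apply Lemma 5 with $p=1/t$, for $2\le t\le\mathrm{poly}(N)$. The gap is at least $e^{-10}(1+\delta)^t$, and both $n$ and $1/\tau$ are $N^{O(t)}$.

The gap exceeds four times any fixed polylogarithm of $n$ for some $t=\tilde O(\sqrt N)$. It exceeds $4\exp((\log n)^c)$ once $\delta t\ge C(t\log N)^c$ for a large constant $C$, which holds for some $t=\tilde O(N^{1/(2-2c)})$. In both cases the approximation decides the formula in time $N^{O(t)}$. Since $N=\tilde O(m)$, the theorem follows. ∎
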